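# Leader-follower Control on Undirected Graphs: A Fourth-Root Law Relating Identical Linear and Reciprocal Nonlinear IQC-Constrained Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed cost leader-follower protocols have been designed under the hypothesis that all physical links carry the same linear operator, bounded by an integral quadratic constraint (IQC). This paper determines how much of a protocol's robustness rests on that hypothesis. For a fixed, nominally stabilizing gain on an undirected graph, we compare two coupling margins. One is the margin for identical linear coupling. The other allows a different nonlinear operator on each link, provided it acts equally and oppositely on the two ends. For agents with $n$ states and $p$ inputs, the ratio of these margins is at most $\min(n,p+1)^{1/4}$, whatever the graph and the pinned set. When the coupling enters through the control channels, the ratio is at most $p^{1/4}$, and agents with $5p$ states show that this constant is best possible. No such bound holds if the common operator is also required to be time-invariant.

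## I. Introduction

Consensus protocols are commonly designed by diagonalizing the pinned Laplacian, which splits a network of independent agents into small subsystems [4]. Physical interaction between the agents obstructs this reduction. Cheng and Ugrinovskii [1] considered agents coupled through one uncertain linear operator, repeated on all links and bounded by an IQC. Since this operator commutes with changes of network coordinates, they could still pass to modal coordinates and obtain sufficient conditions for guaranteed cost tracking.

Real links are neither identical nor linear. Separate sufficient conditions for nonidentical linear operators were therefore derived in [2], [3]. Independent link uncertainties are also treated in [5] for single integrators, and in [6] by means of IQCs. Identical and nonidentical perturbations of the agents are compared, for a robust instability problem, in [7]. These works do not say what a guarantee against identical linear coupling implies about other couplings.

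General robust control theory suggests that it implies nothing. The system $\frac1{s+1}\left[\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right]$ tolerates a repeated scalar linear operator of any gain, but it is destabilized by two independent gains of size $1/2$. The effect of repeating a full uncertainty block is studied numerically in [8].

In this paper we ask how large this discrepancy can be for the networks of [1]. The main contribution is an answer that does not involve the network. Any protocol that solves the problem of [1], however it was designed, also has guaranteed cost against link-dependent, nonlinear, reciprocal coupling of any gain below $\min(n,p+1)^{-1/4}$. For single-input agents this threshold is at least $0.84$. It equals $1$ if the coupling of such agents is matched, as it is for the pendulums in [1]. We also construct unweighted graphs on which the fourth root is approached.

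The argument combines a lossless scaling test in the tradition of [9]–[11] with an inequality for partial transposes. Two special cases of the matrix estimates are known. Diagonal scaling cannot reduce the norm of a complex symmetric matrix [12], and transposition of $k\times k$ matrices has completely bounded norm $k$ [13]. Our proof of the general inequality borrows the determinant maximization of Kiefer and Wolfowitz [14].

Section II formulates the problem and computes the margin for identical coupling. Section III proves the fourth-root bound, its sharpness, and its failure under time invariance. Section IV revisits the example of [1], and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Graph theory

A *network* is a simple, connected, undirected graph with $N\ge2$ nodes and $m$ links, together with a pinning matrix $G=\mathrm{diag}[g_1,\dots,g_N]\neq0$, $g_i\in\{0,1\}$. The neighbors of node $i$ form the set $N_i$. Orient the links arbitrarily and let $E\in\mathbb R^{N\times m}$ be the incidence matrix. Then $\mathcal L=EE'$ is the Laplacian, and $H=\mathcal L+G$ is positive definite. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $H$, and let $h_1,\dots,h_N\in\mathbb R^m$ be the images under $E'$ of a corresponding orthonormal eigenbasis.

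A prime denotes the transpose and a star the conjugate transpose. We write $\mathrm j=\sqrt{-1}$, $\mathbf e_k$ for a coordinate vector, and $\|y\|_T^2=\int_0^T\|y\|^2dt$. The norm of $L_2[0,\infty)$ is $\|\cdot\|_2$.

### B. Problem formulation

The leader obeys $\dot x_0=Ax_0$. The followers and the protocol are
$$
\dot x_i=Ax_i+B_1u_i+B_2\sum_{j\in N_i}\varphi_{ij}(x_j-x_i),\qquad
u_i=-K\Big\{\sum_{j\in N_i}(x_j-x_i)+g_i(x_0-x_i)\Big\},\tag{1}
$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$, $0\ne B_2\in\mathbb R^{n\times n}$, and the $\varphi_{ij}$ are causal operators on $L_{2e}[0,\infty)$. The coupling is *matched* if $\operatorname{Im}B_2\subseteq\operatorname{Im}B_1$. With $e_i=x_0-x_i$ and $Q,R>0$, the cost of [1] is
$$
\mathcal J=\int_0^\infty e'\big(H\otimes Q+H^2\otimes K'RK\big)e\,dt .
$$
It is finite exactly when $e\in L_2$.

We compare two classes of coupling.

* In $\Xi_0(\rho)$, all $\varphi_{ij}$ equal one linear operator $\varphi$ with $\|\varphi y\|_T\le\rho\|y\|_T$ for all $T$ and $y$.
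* In $\Xi_1(\rho)$, the $\varphi_{ij}$ may be nonlinear and may differ. They are *reciprocal*, meaning $\varphi_{ji}(-y)=-\varphi_{ij}(y)$. They satisfy $\|\varphi_{ij}(y)\|_{t_l}^2\le\rho^2\|y\|_{t_l}^2+d$ along a sequence $t_l\to\infty$ common to all links, where $d\ge0$ is fixed.

The class $\Xi_0(1)$ is the class of [1]. The offset allowed there disappears by linearity, and causality extends the IQC from the times $t_l$ to all $T$. For $\Xi_0(\rho)$ the loop is well posed because the plant is strictly proper. For $\Xi_1(\rho)$, statements refer to all solutions defined on $[0,\infty)$.

Zero coupling is admissible, so the following assumption is necessary for finite cost. It is in force throughout.

**Assumption 1.** The matrices $A+\lambda_iB_1K$, $i=1,\dots,N$, are Hurwitz.

Define the margins
$$
\rho_k=\sup\Big\{\rho:\ \sup_{\Xi_k(\rho)}\mathcal J<\infty\ \text{ for every } e(0)\Big\},\qquad k=0,1 .
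$$
Since $\Xi_0(\rho)\subseteq\Xi_1(\rho)$, we have $\rho_1\le\rho_0$. A protocol that solves Problem 1 of [1] for all initial states has $\rho_0\geq1$.

**Problem 1.** Determine how large $\rho_0/\rho_1$ can be.

### C. Associated scaled small gain problem

For a link $\ell$ with $E_{i\ell}=1$ and $E_{j\ell}=-1$, put $y_\ell=e_i-e_j$ and $w_\ell=\varphi_{ij}(y_\ell)$. By reciprocity,
$$
\dot e=(I\otimes A+H\otimes B_1K)e-(E\otimes B_2)w,\qquad y=(E'\otimes I)e .\tag{2}
$$
Thus $y=y^0-Mw$, where $y^0\in L_2$ is the free response and
$$
M(s)=\sum_{i=1}^Nh_ih_i'\otimes\Theta(s,\lambda_i),\qquad
\Theta(s,\lambda)=(sI-A-\lambda B_1K)^{-1}B_2 .\tag{3}
$$
For real $D=D'>0$ of size $m$, let
$$
M_D=(D\otimes I)M(D^{-1}\otimes I),\qquad\gamma=\inf_D\|M_D\|_\infty .
$$
Let $\mathcal J_0$ be the cost when $w=0$. Let $c_{\mathcal J}$ be the $L_2$ gain of (2) from $w$ to $(H\otimes Q+H^2\otimes K'RK)^{1/2}e$.

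**Lemma 1.** (i) If $\rho\|M\|_\infty<1$, then
$$
\sup_{\Xi_1(\rho)}\sqrt{\mathcal J}\le\sqrt{\mathcal J_0}+c_{\mathcal J}\,\frac{\rho\|y^0\|_2+\sqrt{md}}{1-\rho\|M\|_\infty}.\tag{4}
$$
Hence $\rho_1\ge1/\|M\|_\infty$.

(ii) $\rho_0=1/\gamma$.

Part (ii) follows the method of [9]–[11]. We prove it because here the instability must be excited by an initial condition alone.

*Proof.* Summing the IQCs gives
$$\|w\|_{t_l}\le\rho\|y^0\|_2+\rho\|M\|_\infty\|w\|_{t_l}+\sqrt{md}.$$
This bounds $\|w\|_2$ and yields (4). The operator $I\otimes\varphi$ commutes with $D\otimes I$, so the same argument applied to $M_D$ gives $\rho_0\ge1/\gamma$.

Now let $\rho\gamma>1$ and $\epsilon>0$. We construct $\varphi\in\Xi_0(\rho+\epsilon)$ and $e(0)$ with $\mathcal J=\infty$.

*Step 1: reduction.* Call $\mathcal W\subseteq\mathbb R^m$ invariant if $M$ preserves the class of signals with values in $\mathcal W\otimes\mathbb R^n$. Equivalently, $\mathcal W$ is invariant under the matrices $(I\otimes\mathbf e_a')M(s)(I\otimes\mathbf e_b)$, $s>0$. By (3) these matrices are real symmetric. Hence $\mathbb R^m$ is an orthogonal sum of minimal invariant subspaces, and the loop $y=y^0-M(I\otimes\varphi)y$ splits accordingly.

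Block diagonal scalings show that on at least one summand the infimum of the scaled norms is at least $\gamma$. Since $M\neq0$ on that summand, $E$ does not vanish on it. So $e(0)$ can be chosen to make the corresponding component of $y^0$ nonzero. We restrict the loop to this summand, in orthonormal coordinates, and keep the same notation. There is now no proper nonzero invariant subspace.

For a signal $y$ with components $y_a(t)\in\mathbb R^n$, let $[y]_{\mathcal I}$ be the Gram matrix with entries $\int_{\mathcal I}y_a'y_b\,dt$. The subscript is omitted when $\mathcal I=[0,\infty)$. We use the following fact.

(F) Suppose $w$ is supported on an interval to the right of $\mathcal I$ and $[w]\le c^2[y]_{\mathcal I}$. Then the assignment $y_a|_{\mathcal I}\mapsto w_a$, extended by zero on the orthogonal complement, is a causal linear operator of gain at most $c$.

*Step 2: an amplified pulse.* The closure of $\{\rho^2[Mw]-[w]:w\in L_2\}$ is a convex cone, because cross terms between two signals vanish as one of them is shifted to infinity. Suppose it contains no positive definite matrix. Separation then gives $X\ge0$, $X\ne0$, with
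$$\rho^2\operatorname{tr}X[Mw]\le\operatorname{tr}X[w]\quad\text{for all }w.$$
The kernel of $X$ is invariant, so $X>0$. But then $D=X^{1/2}$ gives $\|M_D\|_\infty\le1/\rho<\gamma$, a contradiction.

By density, there are therefore $\tau>0$, $\beta>1$ and $\bar w\neq0$, supported in $[0,\tau]$, such that
$$
\rho^2[M\bar w]_{[0,\tau]}>\beta^2[\bar w].\tag{5}
$$

*Step 3: start-up.* Consider causal linear operators $\varphi_0$ of gain less than $\epsilon$ that read and write only on some bounded interval $\mathcal I_0=[0,T_0]$. Choose one for which the closed loop $[y]$ has maximal rank, and let $\mathcal W$ be the range of $[y]$. Then $\mathcal W\neq0$, since $\varphi_0=0$ is allowed. Enlarge $T_0$ so that $[y]_{\mathcal I_0}$ also has range $\mathcal W$.

Let $v\in L_2$ have values in $\mathcal W\otimes\mathbb R^n$ and bounded support in $[T_0,\infty)$. By (F), for small $\alpha>0$ an admissible modification of $\varphi_0$ changes $w$ to $w+\alpha v$. This changes $y$ to $y-\alpha Mv$, which agrees with $y$ on $\mathcal I_0$. By maximality, $Mv$ has values in $\mathcal W\otimes\mathbb R^n$. Time invariance and density show that $\mathcal W$ is invariant. Therefore $[y]_{\mathcal I_0}>0$.

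*Step 4: growth.* Choose $\alpha>0$ with $\alpha^2[\bar w]\le\rho^2[y]_{\mathcal I_0}$. On successive disjoint intervals $\mathcal I_1,\mathcal I_2,\dots$ of length $\tau$, add to $w$ shifted copies $w^{(k)}$ of $\alpha\beta^{k-1}\bar w$.

On $\mathcal I_k$, the signal $y$ is $-Mw^{(k)}$ plus the response to $e(0)$ and the earlier inputs. That response is a fixed $L_2$ signal. By (5), placing $\mathcal I_k$ far enough to the right ensures $[w^{(k+1)}]\le\rho^2[y]_{\mathcal I_k}$.

For each $k\ge0$, (F) now gives an operator of gain at most $\rho$ from $\mathcal I_k$ to $\mathcal I_{k+1}$. These operators read disjoint intervals and write disjoint intervals, so their sum $\varphi_1$ has gain at most $\rho$. The constructed signals solve the loop with $\varphi=\varphi_0+\varphi_1$. Since $w\notin L_2$, also $y\notin L_2$, and $\mathcal J=\infty$. ∎

## III. The Main Results

### A. The fourth-root bound

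By Lemma 1, it suffices to bound the reduction of $\|M\|_\infty$ that a scaling can achieve. We begin with two matrix inequalities.

**Lemma 2.** Let $X=\sum_{k=1}^ra_k\otimes T_k$, with complex square matrices $a_k$ and $T_k$. Then the partial transpose $X^\Gamma=\sum_ka_k'\otimes T_k$ satisfies $\|X^\Gamma\|\le\sqrt r\,\|X\|$.

*Proof.* We may assume that the $a_k$ are linearly independent. For $P\ge0$ with $\operatorname{tr}P=1$, let $W(P)$ be the Gram matrix with entries $\operatorname{tr}(Pa_k^*a_l)$. Let $P_0$ maximize $\det W(P)$. The maximum is positive, as a multiple of the identity shows.

A change of basis in $\operatorname{span}\{a_k\}$, with the dual change of the $T_k$, preserves $X$ and $X^\Gamma$. It multiplies $\det W$ by a constant. So we may assume $W(P_0)=I$.

Differentiating $\det W((1-t)P_0+tP)$ at $t=0$ gives $\operatorname{tr}W(P)\le r$ for every $P$. Thus $\|\sum_ka_k^*a_k\|\le r$. Moreover, for every unit vector $v$,
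$$
\|X\|^2\ge\operatorname{tr}\big((P_0\otimes vv^*)X^*X\big)=v^*\Big(\sum_kT_k^*T_k\Big)v .
$$
Now $X^\Gamma$ is the product of the block row $(a_k'\otimes I)_k$ and the block column $(I\otimes T_k)_k$. Since $a_k'(a_k')^*$ is the complex conjugate of $a_k^*a_k$,
$$
\|X^\Gamma\|^2\le\Big\|\sum_ka_k^*a_k\Big\|\,\Big\|\sum_kT_k^*T_k\Big\|\le r\|X\|^2 .\qquad∎
$$

**Lemma 3.** Let $Y=\sum_{k=1}^rS_k\otimes T_k$, where the $S_k$ are complex symmetric. For real $D=D'>0$, put $Y_D=(D\otimes I)Y(D^{-1}\otimes I)$. Then $\|Y\|\le r^{1/4}\|Y_D\|$.

*Proof.* Since $(DS_kD^{-1})'=D^{-1}S_kD$, we have $(Y_D)^\Gamma=Y_{D^{-1}}$. Also,
$$(Y_{D^{-1}})^*Y_D=(D\otimes I)Y^*Y(D^{-1}\otimes I),$$
and this matrix has spectral radius $\|Y\|^2$. Hence Lemma 2 gives
$$\|Y\|^2\le\|Y_{D^{-1}}\|\,\|Y_D\|\le\sqrt r\,\|Y_D\|^2.\qquad∎$$

**Theorem 1.** Let $r=\min(n,p+1)$ in general, and $r=\min(n,p)$ if the coupling is matched. On every network, and for every gain satisfying Assumption 1,
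$$
\frac1{\|M\|_\infty}\le\rho_1\le\rho_0\le\frac{r^{1/4}}{\|M\|_\infty}.\tag{6}
$$
In particular, $\rho_0\le r^{1/4}\rho_1$, and the margins coincide for matched single-input agents.

If $\sup_{\Xi_0(1)}\mathcal J<\infty$ for all $e(0)$, then (4) holds for every $\rho<r^{-1/4}$, with $r^{1/4}$ in place of $\|M\|_\infty$.

*Proof.* Fix $s=\mathrm j\omega$. Put $\Omega=(sI-A-\lambda_1B_1K)^{-1}$ and $Z=\Omega B_1K$. Then
$$
\Theta(s,\lambda_i)=\big(I-(\lambda_i-\lambda_1)Z\big)^{-1}\Omega B_2 .
$$
The inverse on the right is a polynomial in $Z$. So all the $\Theta(s,\lambda_i)$ lie in $\operatorname{span}\{Z^k\Omega B_2:k\ge0\}$.

Since $\operatorname{rank}Z\le p$, the minimal polynomial of $Z$ has degree at most $\min(n,p+1)$. This bounds the dimension of the span. If $B_2=B_1F$, then $Z^k\Omega B_2=\Omega B_1(K\Omega B_1)^kF$, and the Cayley–Hamilton theorem bounds the dimension by $p$ as well.

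Expand the $\Theta(s,\lambda_i)$ in a basis of the span. By (3), $M(s)$ is then a sum of at most $r$ terms $S_k\otimes T_k$. Each $S_k$ is a linear combination of the $h_ih_i'$, so it is symmetric. Lemma 3, applied at every frequency, gives $\|M\|_\infty\le r^{1/4}\gamma$, and (6) follows from Lemma 1. If $\rho_0\ge1$, then $\|M\|_\infty\le r^{1/4}$, which gives the last claim. ∎

**Remark 1.** The proof also applies when the physical and communication graphs are different undirected graphs, since it never uses $H=EE'+G$.

**Remark 2.** Reciprocity cannot be dropped. Take a fully pinned ring with $n=2$, $A=(1-\epsilon)I$ and $B_1=B_2=-K=I$. Then $\|M\|_\infty\le1$, so $\rho_0\geq1$. Identify $\mathbb R^2$ with $\mathbb C$ and let $\varphi_{i,i\pm1}$ be multiplication by $\pm\mathrm j\kappa$. One Fourier mode then has growth rate $2\kappa\sin\theta-2(1-\cos\theta)-\epsilon$, where $\theta=2\pi/N$. This is positive when $\kappa>\tan(\pi/N)$ and $\epsilon$ is small.

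### B. Sharpness

Two constructions are needed. The first isolates one frequency and selected outputs of an agent.

**Lemma 4.** Let $(A,B_1,K)$, with $n$ states, satisfy Assumption 1 on a given network. Let $0\neq b\in\operatorname{Im}B_1$, let $C$ be a real matrix with rows $C_1,\dots,C_q$, and put
$$
S_k(s)=\sum_ih_ih_i'\,C_k(sI-A-\lambda_iB_1K)^{-1}b,\qquad S_k=S_k(\mathrm j).
$$
For each $\epsilon>0$ there are an agent with $n+2q$ states, the same number of inputs and matched coupling, and a gain satisfying Assumption 1, whose matrix $M$ has the following properties.

(a) For each $\omega\ge0$, $M(\mathrm j\omega)$ is within $\epsilon$ of $f\sum_kS_k\otimes\mathbf e_k\mathbf e_1'$ for some scalar $f$ with $|f|\le1$.

(b) $(I\otimes\mathbf e_k')M(\mathrm j)=S_k\otimes\mathbf e_1'$ for $k\le q$.

*Proof.* Append the filter $\ddot\zeta+\kappa\dot\zeta+\zeta=\kappa Cx$, with $\kappa>0$, and use the state $(\dot\zeta,\eta\zeta,\eta x)$, with $\eta>0$. Keep the same feedback from $x$. Let the new $B_2$ have first column $(0,0,\eta b)$ and all other columns zero. Assumption 1 is preserved, since the filter is stable and is connected in cascade.

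For $k\le q$,
$$(I\otimes\mathbf e_k')M(s)=F(s)S_k(s)\otimes\mathbf e_1',\qquad F(s)=\frac{\kappa s}{s^2+\kappa s+1}.$$
We have $F(\mathrm j)=1$, which gives (b). Also $|F(\mathrm j\omega)|\le\min\{1,\kappa\omega/|1-\omega^2|\}$ for $\omega\geq0$. As $S_k(\mathrm j\omega)$ is bounded and continuous, $F(\mathrm j\omega)(S_k(\mathrm j\omega)-S_k)\to0$ uniformly on $\omega\ge0$ when $\kappa\to0$.

For fixed $\kappa$, the remaining rows of $M$ are $\eta$ times a fixed stable transfer matrix. Choosing first $\kappa$ and then $\eta$ small gives (a). ∎

The second construction produces the network.

**Lemma 5.** Let $p\ge2$ and $\epsilon>0$. There exist a network, numbers $c_k>0$ and $z_k\in(0,1)\setminus\{\lambda_1,\dots,\lambda_N\}$, and orthonormal vectors $\xi_0,\dots,\xi_p\in\mathbb R^m$, such that for $k=1,\dots,p$:

* $|\xi_k(\ell)|=|\xi_0(\ell)|$ on every link $\ell$;
* $\big\|c_kE'(H-z_kI)^{-1}E-(\xi_0\xi_k'+\xi_k\xi_0')\big\|\le\epsilon$.

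*Proof. The network.* The matrix $H_0=\left[\begin{smallmatrix}p+1&-1\\-1&1\end{smallmatrix}\right]$ has a simple smallest eigenvalue $\theta_0\in(0,1)$. Let $v=(v_1,v_2)'$ be a unit eigenvector for it, so that $v_1\ne0$. For small $\delta>0$ put $\theta_k=\theta_0-k\delta\in(0,1)$, $k=1,\dots,p$.

Take $2p$ disjoint cliques $\mathcal C_{k,\pm}$, each with $\nu$ nodes, and pin $\lfloor\theta_k\nu\rfloor\pm1$ nodes of $\mathcal C_{k,\pm}$. For each $\sigma\in\{\pm1\}^p$, add two unpinned nodes $a_\sigma$ and $b_\sigma$. Join $a_\sigma$ to $b_\sigma$ and to one node of each clique $\mathcal C_{k,\sigma_k}$, and orient these $p+1$ links away from $a_\sigma$. The graph is connected because $p\ge2$.

Let the columns of $U$ be the indicator vectors of the nodes $a_\sigma$, the nodes $b_\sigma$, and the cliques. The matrix $E'U$ vanishes on links inside cliques. On the other links it does not depend on $\nu$.

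Put $\sigma_0=1$. For $0\le k\le p$, let the vector $\chi_k$ equal $\sigma_kv$ on each pair $(a_\sigma,b_\sigma)$ and zero on the clique coordinates. Define
$$\xi_k=(2^p\theta_0)^{-1/2}E'U\chi_k.$$
On the links at $a_\sigma$, the vector $E'U\chi_k$ equals $\sigma_k(v_1-v_2,v_1,\dots,v_1)$. This has squared norm $v'H_0v=\theta_0$. Hence the $\xi_k$ are orthonormal and have equal moduli on every link.

*The limit $\nu\to\infty$.* Fix $k$ and $\delta$, and set
$$
\psi=(H_0-\theta_kI)^{-1}\mathbf e_1,\qquad
z=z_k=\frac{\lfloor\theta_k\nu\rfloor+2^{p-1}(1-\psi_1)-\theta_k(1-\theta_k)}{\nu}.
$$
Then $z\to\theta_k$. Let the columns of $V$ be a basis of $(\operatorname{Im}U)^\perp$, normalized by $V'V=\nu^{-1}I$. The clique Laplacians act on this subspace as multiplication by $\nu$, and the rest of $H$ is bounded uniformly in $\nu$. Therefore
$$\|E'V\|\to1,\qquad\Omega:=(V'(H-zI)V)^{-1}=I+O(1/\nu).$$

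Since $EE'U$ is bounded,
$$W:=V'(H-zI)U=V'GU+O(\nu^{-1/2}).$$
The columns of $V'GU$ indexed by $a_\sigma$ and $b_\sigma$ vanish. Its clique columns are mutually orthogonal, and the squared norm of the column indexed by $\mathcal C_{l,\pm}$ tends to $\theta_l(1-\theta_l)$.

Consider the Schur complement $Z=U'(H-zI)U-W'\Omega W$. Up to $o(1)$, its nonzero entries are:

* the blocks $H_0-\theta_kI$ on the pairs $(a_\sigma,b_\sigma)$;
* $-1$ between $a_\sigma$ and each adjacent clique;
* the diagonal entries $2^{p-1}+\lfloor\theta_l\nu\rfloor\pm1-z\nu-\theta_l(1-\theta_l)$ at $\mathcal C_{l,\pm}$.

For $l\ne k$ these diagonal entries tend to infinity in modulus. For $l=k$ they equal $2^{p-1}\psi_1\pm1$.

Delete the coordinates of the cliques with $l\ne k$. The limiting matrix splits into two blocks according to the sign of $\sigma_k$. Each block contains $2^{p-1}$ pairs and one clique, and eliminating the pairs leaves the scalar $\pm1$. Hence $Z$ is invertible for large $\nu$, and
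$$
Z^{-1}\to Z_\infty=\big(I\otimes(H_0-\theta_kI)^{-1}\big)\oplus0+\zeta_+\zeta_+'-\zeta_-\zeta_-' .
$$
Here $\zeta_\pm$ equals $1$ at $\mathcal C_{k,\pm}$, equals $\psi$ on the pairs with $\sigma_k=\pm1$, and is zero elsewhere.

It follows that $H-zI$ is invertible. Block inversion in the basis $[U\ V]$ gives
$$
E'(H-zI)^{-1}E=E'V\Omega V'E+FZ^{-1}F',\qquad F=E'U-E'V\Omega W .\tag{7}
$$
For large $\nu$, both $F$ and the first term of (7) are bounded by constants depending only on $p$. Also $F\chi_l=E'U\chi_l+o(1)$ for every $l$, because $W\chi_l\to0$.

*The limit $\delta\to0$.* We have $\|(H_0-\theta_kI)^{-1}\|=1/(k\delta)$ and $\psi=\frac{v_1}{k\delta}v+O(1)$. Thus $\zeta_\pm=\frac{v_1}{2k\delta}(\chi_0\pm\chi_k)+O(1)$, and
$$
Z_\infty=\frac{v_1^2}{2k^2\delta^2}(\chi_0\chi_k'+\chi_k\chi_0')+O(1/\delta).
$$
Take $c_k=k^2\delta^2/(2^{p-1}\theta_0v_1^2)$. By (7), the norm in the statement has upper limit $O(\delta)$ as $\nu\to\infty$, with a constant depending only on $p$. Choose first $\delta$ small and then $\nu$ large. ∎

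**Theorem 2.** For every $p\ge2$, the supremum of $\rho_0/\rho_1$ over all networks, all matched agents with $p$ inputs, and all gains satisfying Assumption 1 equals $p^{1/4}$. It is approached with $n=5p$, and with destabilizing couplings in $\Xi_1$ that are constant matrices.

*Proof.* The upper bound is Theorem 1. For the lower bound, let $0<\epsilon<1/4$ and take the network of Lemma 5.

*The agent.* Put
$$
\pi(s,\mu)=(s+1)(s^2+1)+\mu(s^2+s+2)=s^3+(1+\mu)s^2+(1+\mu)s+1+2\mu .
$$
Since $(1+\mu)^2-(1+2\mu)=\mu^2$, this polynomial is Hurwitz whenever $\mu>-1/2$ and $\mu\ne0$. Also, $\pi(\mathrm j,\mu)=(1+\mathrm j)\mu$.

Consider the agent made of $p$ third-order channels $\pi(\frac d{dt},-z_k/2)\alpha_k=u_k$, with
$$
(Kx)_k=-\tfrac12(\ddot\alpha_k+\dot\alpha_k+2\alpha_k),\qquad
C_kx=\tfrac{c_k}2(\alpha_k+\dot\alpha_k),\qquad b=B_1(1,\dots,1)' .
$$
The $k$th block of $A+\lambda B_1K$ has characteristic polynomial $\pi(s,(\lambda-z_k)/2)$. Assumption 1 holds because $\lambda_i>0$, $z_k<1$ and $\lambda_i\neq z_k$. Moreover,
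$$C_k(\mathrm jI-A-\lambda B_1K)^{-1}b=\frac{c_k}{\lambda-z_k}.$$
Lemma 4 now gives a matched agent with $5p$ states for which $S_k=c_kE'(H-z_kI)^{-1}E$. These matrices are real and lie within $\epsilon$ of $S_k^0=\xi_0\xi_k'+\xi_k\xi_0'$.

*Identical coupling.* Let $t=p^{1/4}$ and $D=I+(t-1)\xi_0\xi_0'$. Then $DS_k^0D^{-1}=t\xi_0\xi_k'+t^{-1}\xi_k\xi_0'$, so
$$
\Big\|\sum_kDS_k^0D^{-1}\otimes\mathbf e_k\mathbf e_1'\Big\|^2
=\Big\|t^2\sum_{k\ge1}\xi_k\xi_k'+pt^{-2}\xi_0\xi_0'\Big\|=\sqrt p .
$$
The condition number of $D$ is $t$. By Lemma 4(a) and Lemma 1,
$$
1/\rho_0=\gamma\le p^{1/4}\big(1+(1+\sqrt p)\epsilon\big).\tag{8}
$$

*Link-dependent coupling.* Choose diagonal sign matrices $\Sigma_k$ with $\Sigma_k\xi_0=\xi_k$. The real matrix $\Lambda=\frac1p\sum_k\Sigma_kS_k$ is within $\epsilon$ of
$$\frac1p\sum_k\Sigma_kS_k^0=\xi_0\xi_0'+\frac1p\sum_{k\ge1}\xi_k\xi_k'.$$
The latter matrix is symmetric. It has the simple eigenvalue $1$, and its other eigenvalues lie in $[0,1/2]$. By the Bauer–Fike theorem and continuity, $\Lambda$ has exactly one eigenvalue $\mu$ with $|\mu-1|\le\epsilon$. Being unique, this eigenvalue is real.

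On link $\ell$ take $w_\ell=\Delta_\ell y_\ell$, where
$$
\Delta_\ell=-\frac1{p\mu}\,\mathbf e_1\sum_{k=1}^p(\Sigma_k)_{\ell\ell}\,\mathbf e_k',\qquad
\|\Delta_\ell\|=\frac1{\mu\sqrt p}.
$$
By Lemma 4(b), $I+\mathrm{diag}(\Delta_\ell)M(\mathrm j)=(I-\mu^{-1}\Lambda\otimes\mathbf e_1\mathbf e_1')$, which is singular. The closed loop therefore has the eigenvalue $\mathrm j$, and $\mathcal J=\infty$ for some $e(0)$. Hence $\rho_1\le1/((1-\epsilon)\sqrt p)$. Combining this with (8) and letting $\epsilon\to0$ completes the proof. ∎

In particular, the exponent $1/4$ in Theorem 1 cannot be lowered for either $n$ or $p$.

### C. Time-invariant coupling

The class $\Xi_0$ contains time-varying operators. This is essential, even on the three-agent network used in [1].

**Theorem 3.** Consider the path with three nodes, pinned at one end. For every $\rho>0$ there are a matched agent with $n=8$ and $p=3$, and a gain satisfying Assumption 1, such that $\rho_0\le1/2$, while for each $e(0)$ the cost is bounded over the time-invariant members of $\Xi_0(\rho)$.

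*Proof.* Pin node 1, and let $E$ have columns $(1,-1,0)'$ and $(0,1,-1)'$. Then
$$
E'E=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
E'HE=\begin{bmatrix}6&-4\\-4&5\end{bmatrix},\quad
E'H^2E=\begin{bmatrix}19&-14\\-14&14\end{bmatrix}.
$$
For $\phi(\lambda)=5\lambda^2-23\lambda+22+\mathrm j(2\lambda^2-10\lambda+11)$ this gives
$$S_1:=E'\phi(H)E=\begin{bmatrix}1&\mathrm j\\ \mathrm j&-1\end{bmatrix},\qquad S_1^2=0,\quad\|S_1\|=2.$$

Take three channels $(\frac d{dt}+1)^2\alpha_k=u_k$, $k=0,1,2$, with $Kx=(0,\alpha_0,\alpha_1)'$. Let $b$ be the input column of $u_0$. All eigenvalues of $A+\lambda B_1K$ equal $-1$, and the transfer function from $b$ to $\alpha_k$ is $\lambda^k(s+1)^{-2k-2}$. A real combination of the $\alpha_k$ and $\dot\alpha_k$ therefore has transfer function $\phi(\lambda)$ at $s=\mathrm j$. Apply Lemma 4 with this single output.

By Lemma 4(b), $DS_1D^{-1}$ is a submatrix of $M_D(\mathrm j)$. Its norm is at least $2$, by Lemma 3 with $r=1$. Hence $\rho_0\le1/2$.

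Now let $\varphi\in\Xi_0(\rho)$ be time-invariant, and put $Y=M(I\otimes\varphi)$. By Lemma 4(a), at each frequency $Y$ is within $\rho\epsilon$ of a matrix with square zero and norm at most $2\rho$. Thus $\|Y^2\|_\infty\le\rho^2(4\epsilon+\epsilon^2)\le1/2$ for small $\epsilon$. From $y=y^0-Yy^0+Y^2y$ we obtain
$$\|y\|_2\le2(1+\rho\|M\|_\infty)\|y^0\|_2.$$
This bounds $\|w\|_2$, and hence $\mathcal J$, uniformly in $\varphi$. ∎

## IV. Example

The three pendulums of [1] lie on the network of Theorem 3, with
$$
A=\begin{bmatrix}0&1\\-10&0\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\-4\end{bmatrix},\quad
B_2=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
$$
The first gain reported there is $K=[k_1\ k_2]=[3.9870\ \ 4.5178]$, designed for $\Xi_0(1)$. The coupling is matched and $p=1$, so Theorem 1 gives $\rho_0=\rho_1=1/\|M\|_\infty$.

Put $x=10-\omega^2$. Since $E'H^{-1}E=I$,
$$
\|M(\mathrm j\omega)\|^2\le\max_i\frac{1+\omega^2}{(x/\lambda_i+4k_1)^2+16k_2^2\omega^2},
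$$
with equality at $x=0$. That frequency gives $\rho_0\le4\sqrt{(k_1^2+10k_2^2)/11}<17.9$.

For the lower bound, note that $(x/\lambda_i+4k_1)^2\ge\frac{16}{11}k_2^2x$. This is trivial for $x\le0$. For $0<x\le10$ it follows from $\lambda_i<4$, since the left side exceeds $254+7.9x$ and the right side is below $29.7x$. The denominator above is therefore at least $\frac{160}{11}k_2^2(1+\omega^2)$, and
$$
17.2<\rho_0=\rho_1<17.9 .
$$
The same protocol thus has guaranteed cost for unequal, nonlinear, time-varying reciprocal springs of gain up to $17.2$. Requiring the two springs to be one linear operator does not increase the margin.

## V. Conclusions

For a fixed protocol on an undirected network, passing from identical linear coupling to arbitrary reciprocal IQC-constrained coupling reduces the margin by a factor of at most $\min(n,p+1)^{1/4}$. For matched agents with $p$ inputs and unrestricted state dimension, the worst factor is exactly $p^{1/4}$. By contrast, assuming that the common operator is time-invariant can enlarge the margin by an unbounded factor.

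Two questions remain open. Without matching, the worst factor for $p$ inputs is located here only between $p^{1/4}$ and $(p+1)^{1/4}$. Also, the results compare margins and give the cost bound (4), but they do not compare the worst-case costs of the two classes.
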